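\documentclass[oneside,reqno,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\FF}{\mathcal F}
\newcommand{\DD}{\mathcal D}
\newcommand{\Adm}{\mathcal A}
\newcommand{\tvar}{\mathrm{TVaR}}
\newcommand{\ol}{\overline}
\newcommand{\hX}{\widehat X}

\begin{document}

\begin{center}
{\LARGE\sc Growth under Unfrozen Risk Limits:\\[1ex] a Reduction to Drawdown Limits}\\[2ex]
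Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract:} Dynamic risk limits are usually analyzed by freezing the portfolio and the market coefficients over the measurement horizon. We impose the limit, at all times, on the actual conditional law of future discounted wealth in a Brownian market with random coefficients. Risk is first measured under the minimal martingale measure, as for the limited expected loss (LEL), by any $L^1$-continuous law-invariant convex risk measure. We show that such a limit, if it rejects some Pareto return, is equivalent to a hard drawdown limit of an explicit depth $\beta$, up to a constant factor in capital per measurement window. Every portfolio with drawdown at most $\beta$ complies. On each window, every compliant portfolio is dominated pathwise by a martingale with drawdown at most $\beta$, which is a portfolio if the market is complete. For LEL at level $\alpha$ with relative limit $a$, the factor is $1+a\alpha/(1-\alpha)$. When the limit is imposed at all horizons, an Az\'ema--Yor transform of the Merton portfolio is therefore growth optimal, and keeps exactly the fraction $\beta$ of the excess growth rate. For each finite horizon, $\beta$ is the largest fraction available in all markets. We also treat absolute limits. For real-world VaR and TVaR limits we obtain an approximate reduction when the Sharpe ratio is bounded, and a sharp long-horizon transition when it is constant.
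\end{quote}

\noindent{\bf AMS Classification:} 91G10, 91G70, 60G44.

\section{Introduction}

An investor who maximizes long-term growth takes more risk than most institutions will carry. The usual remedy is to monitor a tail risk measure of the loss over the next $\tau$ units of time. Pirvu and \v Zitkovi\'c \cite{PZ} solved the resulting growth problem for value-at-risk (VaR), tail value-at-risk (TVaR) and limited expected loss (LEL). In computing the loss they hold the portfolio proportions and the market coefficients fixed at their current values. The limit then restricts only today's proportions, and the optimal policy scales down the Merton portfolio.

The loss measured in this way is not the loss that will be incurred, because both the coefficients and the portfolio change. The first of these objections is discussed in \cite{PZ}, together with the difficulty of estimating the coefficients, and is left unresolved there. Here neither is frozen. Admissibility today then depends on the whole future strategy, which must itself be admissible at every later date. We ask which wealth processes such a rule allows, and how fast they can grow.

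\subsection*{Existing research}
Basak and Shapiro \cite{BS} constrain the actual law of terminal wealth, but only as seen from the initial date. They introduce LEL, a risk-neutral measure of tail losses. A recent treatment of a terminal TVaR constraint in incomplete markets is due to Hu, Pesenti and Shi \cite{HPS}. Cuoco, He and Isaenko \cite{CHI} re-evaluate the risk continuously, but freeze the portfolio. This convention is followed in \cite{PZ} and by Moreno-Bromberg, Pirvu and R\'eveillac \cite{MPR}.

A separate literature forbids wealth to fall below a fixed fraction of its running maximum. It starts with Grossman and Zhou \cite{GZ} and Cvitani\'c and Karatzas \cite{CK}. Using Az\'ema--Yor processes \cite{CEO}, Cherny and Ob\l\'oj \cite{CO} and Kardaras, Ob\l\'oj and Platen \cite{KOP} solve long-run problems with this constraint in general models. Our optimal portfolio is theirs, and the idea of sampling at times of maximum comes from \cite{KOP}. What is new is that it remains optimal under risk limits, which permit arbitrarily deep drawdowns.

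In the language of weights, a drawdown limit is Muckenhoupt's condition $A_1$, and an LEL limit is a form of $A_\infty$; see \cite{Kaz} for martingale weights. The reverse H\"older inequality and the constructions of Coifman and Rochberg \cite{CR} and Rubio de Francia \cite{RdF} produce $A_1$ majorants, with a loss in the constants. Sharp reverse H\"older exponents on an interval are known for a number of particular conditions \cite{BSW,Kor}, and there is a general theory for conditions on two averages \cite{SZ}. We need a majorant with the exact $A_1$ constant, for a general convex law-invariant condition. We know of no earlier result of this kind.

\subsection*{Our contributions}
Theorem \ref{thm:main} reduces a risk-neutral convex limit to a drawdown limit, on each measurement window. The depth $\beta$ is found by evaluating the risk measure on Pareto laws (relative limits) or exponential laws (absolute limits). For example, an LEL limit of $10\%$ at level $1\%$ corresponds to a drawdown limit of about $10.05\%$. In a complete market, all the additional freedom that the LEL limit gives over a window, even an infinite one, is worth at most $0.102\%$ of capital, for every monotone objective.

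Theorem \ref{thm:growth} solves the growth problem when such a limit is imposed at all horizons. It needs neither completeness nor a Markov structure. For a single finite horizon it gives two-sided bounds and identifies the best market-independent fraction of growth. We do not determine the exact optimal rate for a finite horizon in a given market. Theorem \ref{thm:real} carries the reduction over, with adjusted parameters, to relative VaR and TVaR limits under the real-world measure, when the Sharpe ratio is bounded.

\subsection*{Organization of the paper and notation}
Section 2 sets up the problem, Section 3 states the results, and Section 4 proves them. Two technical proofs are in the Appendix. We write $\ol X$ for the running maximum of a process $X$, taken from the left endpoint of the interval under consideration, and $N$ for the standard normal distribution function.

\section{Model Description and Problem Formulation}

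\subsection{The financial market}
Let $(\FF_t)$ be the augmented filtration of an $m$-dimensional Brownian motion $W$ under $\PP$. There is a bond with rate $r$, and there are $n\le m$ stocks. Their excess rates of return $\mu_t$ and volatility matrix $\sigma_t$ are progressively measurable, and $\sigma_t$ has independent rows. The Merton proportion and the Sharpe ratio of the market are
\[
\zeta_M=(\sigma\sigma^T)^{-1}\mu,\qquad \lambda=\|\zeta_M^T\sigma\|.
\]
We assume that $\int_0^t(\|\mu\|+\|\sigma\|^2+\lambda^2)\,ds<\infty$ a.s.\ for all $t$.

All wealth is expressed in units of the bond. A \emph{wealth process} is the strictly positive solution of
\[
dX_t=X_t\,\zeta_t^T(\mu_t\,dt+\sigma_t\,dW_t),\qquad X_0>0\text{ given},
\]
where $\zeta$ is progressively measurable and $\int_0^t\|\zeta^T\sigma\|^2ds<\infty$. Let $K$ be the wealth process of $\zeta_M$ with $K_0=1$.

\begin{assumption}\label{ass:Q}
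The local martingale $1/K$ is a $\PP$-martingale.
\end{assumption}

The minimal martingale measure $\QQ$ is then defined on each $\FF_t$ by the density $1/K_t$. Wealth processes are $\QQ$-local martingales, and all $\QQ$-martingales are continuous. A process $Y$ is a $\QQ$-local martingale if and only if $Y/K$ is a $\PP$-local martingale. If $n=m$, every strictly positive $\QQ$-martingale is a wealth process.

\subsection{Risk limits}
A \emph{risk measure} is a convex, lower semicontinuous, law-invariant map $\rho:L^1(0,1)\to(-\infty,\infty]$ which is nonincreasing and satisfies $\rho(0)=0$ and $\rho(Y+c)=\rho(Y)-c$. We call it \emph{regular} if it is finite and continuous. The main example, which is regular, is
\begin{equation}\label{eq:tvar}
\tvar_\alpha(Y)=\min_{k\in\R}\big\{-k+\alpha^{-1}\EE(k-Y)^+\big\},\qquad \alpha\in(0,1).
\end{equation}
We treat \emph{relative} and \emph{absolute} limits in parallel, with the following notation. Here $\mathbf e$ is a standard exponential variable.
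\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c}
&\text{relative}&\text{absolute}\\\hline
\text{return }R_{t,T}&X_T/X_t-1&X_T-X_t\\
b_{\max}&1&\infty\\
\text{drawdown at most $b$ on $I$: for $u\le v$ in $I$,}&X_v\ge(1-b)X_u&X_v\ge X_u-b\\
\text{test variable }\Gamma_b,\ 0\le b<b_{\max}&(1-b)e^{b\mathbf e}-1&b(\mathbf e-1)\\
\text{growth rate }G(X)&\liminf_{t\to\infty}t^{-1}\log X_t&\liminf_{t\to\infty}t^{-1}X_t
\end{array}
\]

\begin{definition}
Fix $a\in(0,b_{\max})$. For $0<\tau<\infty$, the class $\Adm_\tau$ consists of the wealth processes such that, for every $t\ge0$,
\[
\rho\big(\mathrm{Law}_\QQ(R_{t,t+\tau}\mid\FF_t)\big)\le a\quad\text{a.s.}
\]
We put $\Adm_\infty=\bigcap_{\tau<\infty}\Adm_\tau$. For $\rho=\tvar_\alpha$ this is the \emph{LEL limit} with parameters $(\alpha,a)$. A \emph{window} is an interval $[t,t+\tau]$, or $[t,\infty)$ if $\tau=\infty$.
\end{definition}

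The \emph{depth} of the limit is
\begin{equation}\label{eq:beta}
\beta=\sup\{b\in[0,b_{\max}):\rho(\Gamma_b)\le a\}.
\end{equation}

\begin{assumption}\label{ass:beta}
$\beta<b_{\max}$.
\end{assumption}

The variables $\Gamma_b$ are centered, increase with $b$ in the convex order, and depend continuously on $b$ in $L^1$. So, by Lemma \ref{lem:dual}(1) below, the assumption says that the limit rejects some $\Gamma_b$. We have $\rho(\Gamma_\beta)\le a$. If $\rho$ is regular, then $\beta>0$ and $\rho(\Gamma_\beta)=a$. Assumptions \ref{ass:Q} and \ref{ass:beta} are in force throughout.

\begin{remark}
Losses in \cite{PZ} are not discounted. For relative VaR, TVaR and LEL limits at a finite horizon, this only replaces $1-a$ by $(1-a)e^{-r\tau}$. For absolute limits, and as $\tau\to\infty$, the difference is substantive: here interest cannot be used to absorb losses.
\end{remark}

\subsection{The optimization problem}
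We look for $\hX\in\Adm_\tau$ such that $G(\hX)\ge G(X)$ a.s.\ for all $X\in\Adm_\tau$. Some statements assume that
\begin{equation}\label{eq:erg}
\gamma=\lim_{t\to\infty}t^{-1}\log K_t\quad\text{exists and is finite a.s.}
\end{equation}
The limit may be random. It is nonnegative, and it is the unconstrained optimal excess growth rate. The ergodicity assumption of \cite{PZ} implies \eqref{eq:erg}, with $\gamma=\lim\frac1{2t}\int_0^t\lambda^2ds$.

\section{Main results}

\begin{theorem}\label{thm:main}
Let $\tau\in(0,\infty]$.
\begin{enumerate}
\item A wealth process with drawdown at most $\beta$ on every window belongs to $\Adm_\tau$.
\item Let $b=\beta$ if $\rho$ is regular, and let $b\in(\beta,b_{\max})$ otherwise. There is a constant $\kappa<\infty$, depending only on $\rho$, $a$ and $b$, with the following property. For every $X\in\Adm_\tau$ and every window $I$ with left endpoint $t$, there is a $\QQ$-martingale $D$ with drawdown at most $b$ on $I$ such that
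\[
X\le D\ \text{ on }I,\qquad
D_t=\begin{cases}e^{b\kappa}X_t&\text{(relative)},\\ X_t+b\kappa&\text{(absolute)}.\end{cases}
\]
\item For the LEL limit, Assumption \ref{ass:beta} holds, one may take $\kappa=-\log(1-\alpha)$, and $\beta=\beta(\alpha,a)$ is given by
\begin{equation}\label{eq:lel}
e^{\beta\kappa}=1+\frac{a\alpha}{1-\alpha}\quad\text{(relative)},\qquad
\beta\kappa=\frac{a\alpha}{1-\alpha}\quad\text{(absolute)}.
\end{equation}
\item In the relative case the depth is sharp in every market. Statement (1) fails for every depth in $(\beta,1)$, and (2) fails for every $b<\beta$, whatever the initial value of $D$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $n=m$, let $\rho$ be regular, and let the limit be relative. Take any objective that is nondecreasing in the path of wealth on the first window. Let $v(x)$ be its supremum over $\Adm_\tau$ with initial capital $x$, and let $v_\beta(x)$ be its supremum under the drawdown limit $\beta$. Then
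\[
v_\beta(x)\le v(x)\le v_\beta(e^{\beta\kappa}x).
\]
\end{corollary}

For the growth problem completeness is not needed. Define
\begin{equation}\label{eq:opt}
\hX=\begin{cases}
X_0\,\ol K^{\beta}\big(1-\beta+\beta K/\ol K\big)&\text{(relative)},\\
X_0+\beta\big(\log\ol K+K/\ol K-1\big)&\text{(absolute, with }X_0\ge\beta).
\end{cases}
\end{equation}
This portfolio keeps the floor $(1-\beta)\ol{\hX}$, respectively $\ol{\hX}-\beta$, in the bond. It invests the rest in the Merton portfolio.

\begin{theorem}\label{thm:growth}
Let $\rho$ be regular, and let $X_0\ge\beta$ in the absolute case. Then $\hX\in\Adm_\infty$, and $G(\hX)=\beta\gamma$ under \eqref{eq:erg}.
\begin{enumerate}
\item {\bf All horizons.} For every $X\in\Adm_\infty$ and $y\ge0$,
\[
\PP\Big[\sup_{t\ge0}\log\frac{X_t}{\hX_t}\ge\beta(\kappa+y)\Big]\le e^{-y}
\]
in the relative case. In the absolute case the same holds for $\sup_t(X_t-\hX_t)$. In particular, $G(X)\le G(\hX)$ a.s.
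\item {\bf One horizon.} Let $\tau<\infty$ and assume \eqref{eq:erg}. Every $X\in\Adm_\tau$ satisfies
\begin{equation}\label{eq:finite}
G(X)\le\beta\Big(\gamma+\frac{\kappa+h}{\tau}\Big)\quad\text{a.s., where $h\ge0$ solves }e^h-1-h=\gamma\tau.
\end{equation}
For each $\tau$, the number $\beta$ is the largest $f$ such that every market satisfying \eqref{eq:erg} has some $X\in\Adm_\tau$ with $G(X)\ge f\gamma$ a.s.
\end{enumerate}
\end{theorem}

Here $h\le\sqrt{2\gamma\tau}$, and $h\sim\log(\gamma\tau)$ as $\gamma\tau\to\infty$. The frozen relative LEL limit behaves quite differently. It bounds the portfolio volatility by a multiple of $\tau^{-1/2}$, so imposing it at all horizons leaves only the bond.

We turn to relative limits under $\PP$. Let $\tau<\infty$, $\alpha\in(0,\frac12)$ and $z=-N^{-1}(\alpha)$. The \emph{real-world VaR limit} requires $\PP[R_{t,t+\tau}<-a\mid\FF_t]\le\alpha$ for all $t$. The \emph{real-world TVaR limit}, which is stronger, requires that \eqref{eq:tvar}, evaluated at $\mathrm{Law}_\PP(R_{t,t+\tau}\mid\FF_t)$, be at most $a$.

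\begin{theorem}\label{thm:real}\
\begin{enumerate}
\item A wealth process with $\zeta^T\mu\ge0$ and drawdown at most $\beta(\alpha,a)$ on every window satisfies both real-world limits.
\item Suppose that $\lambda\sqrt\tau\le\theta$ for a constant $\theta>0$. For $\eta>0$ put
\[
\delta=N\Big(\frac\theta2-\frac{\log\eta}\theta\Big)-\eta N\Big(-\frac\theta2-\frac{\log\eta}\theta\Big),\qquad
\alpha'=\eta\alpha+\delta,\qquad \varepsilon=N(\theta-z).
\]
If $\alpha'<1$, the real-world TVaR limit implies the LEL limit with parameters $\big(\alpha',\,a+(1-a)\delta/\alpha'\big)$. The real-world VaR limit implies the LEL limit with parameters $\big(\sqrt\varepsilon,\,a+(1-a)\sqrt\varepsilon\big)$.
\item Suppose that $\lambda>0$ is constant, and put $\theta=\lambda\sqrt\tau$. For either real-world limit, let $f^*$ be the supremum of those $f$ for which some compliant $X$ has $G(X)\ge f\gamma$ a.s. Fix $a$ and let $\theta\to\infty$, with $\alpha$ allowed to vary. Then
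\[
f^*\to a\quad\text{if }z-\theta\to+\infty,\qquad\qquad f^*\to1\quad\text{if }z-\theta\to-\infty.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\
\begin{enumerate}
\item A risk manager who distrusts the drift estimate may require the TVaR limit under a whole family of locally equivalent measures. Suppose that the family contains $\QQ$, and that $K$ is a local submartingale under each member. Then Theorem \ref{thm:growth} holds unchanged, with the LEL constants. The admissible class has only become smaller, and it still contains $\hX$ by Lemma \ref{lem:order}.
\item In the proof of Theorem \ref{thm:main}(2), cash invariance is used only to show that $X$ is a true martingale, and monotonicity is not used. So let $\mathcal C\ni0$ be any closed convex law-invariant set of centered variables in $L^1$, and suppose that the relative test variable $\Gamma_b$ is not in $\mathcal C$. A positive martingale in a Brownian filtration whose conditional relative returns lie in $\mathcal C$ then has a martingale majorant with drawdown at most $b$. By Lemma \ref{lem:order} it is bounded in $L^p$ for $p<1/b$. Thus Pareto laws determine the reverse H\"older exponent of every such condition.
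\end{enumerate}
\end{remark}

\subsection{Some explicit examples}

\begin{example}[A ten-day TVaR limit]
Take $a=0.1$, $\alpha=0.01$, $\tau=10/250$, and any market with $\lambda\le0.5$. Then $\theta=0.1$, and $\eta=1.5$ gives $\delta<10^{-6}$. By \eqref{eq:lel}, a portfolio with $\zeta^T\mu\ge0$ and ten-day drawdowns of at most $10.04\%$ satisfies the real-world TVaR limit. Conversely, on each window, every portfolio satisfying that limit is dominated by a $\QQ$-martingale with drawdown at most $10.08\%$ and at most $0.16\%$ more initial capital.
\end{example}

\begin{example}[The cost of freezing]
Let $\lambda>0$ be constant and $\theta=\lambda\sqrt\tau<z$. A portfolio with volatility $s/\sqrt\tau$ can meet the frozen relative VaR limit only if $s(z-\theta)+s^2/2\le-\log(1-a)$. Its growth rate is at most $s\theta/\tau$. In the first regime of Theorem \ref{thm:real}(3), the frozen optimum therefore keeps a vanishing fraction of $\gamma=\theta^2/2\tau$, whereas $f^*\to a$.

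Freezing is costly at short horizons too. Let $d\widetilde W=dK/(\lambda K)$, a $\PP$-Brownian motion with drift $\lambda$, and let $B$ be $\widetilde W$ reflected in $[0,\sqrt\tau]$. Let $u>0$ solve $2u+2u^2=-\log(1-a)$, and put $dX/X=(2u/\tau)B\,d\widetilde W$. It\^o's formula for $B^2$ shows that $\int2B\,d\widetilde W\ge-2\tau$ over any interval of length at most $\tau$. The It\^o correction to $\log X$ over such an interval is at most $2u^2$. Hence $X$ has drawdown at most $a$ on every window, and never breaches the limit. The stationary mean of $B$ is at least $\sqrt\tau/2$, so
\[
G(X)\ge(u\theta-2u^2)/\tau .
\]
For $a\ll\theta\ll1$ this is about $a\theta/2\tau$, against at most about $a\theta/z\tau$ for the frozen optimum. It is larger whenever $z>2$, for instance at the $99\%$ confidence level. If also $\alpha\ll\theta$, the bound \eqref{eq:finite} for LEL is about $a\theta/\tau$, and so is asymptotically accurate to a factor of two.
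\end{example}

\section{Analysis}

We first replace the risk limit by one inequality between tail means. We test that inequality at the passage times of an arbitrary bounded martingale, at levels chosen by an independent random walk. The resulting estimate turns out to be the dual condition for domination by a drawdown process.

Expectations of market quantities are taken under $\QQ$ unless another measure is indicated. For $F\in C^1$ and a continuous semimartingale $Y$ put
\[
\Phi_F(Y)=F(\ol Y)-F'(\ol Y)(\ol Y-Y).
\]
We use the Az\'ema--Yor formula \cite{CEO}:
\begin{equation}\label{eq:AY}
d\Phi_F(Y)=F'(\ol Y)\,dY.
\end{equation}
If $F'>0$, the running maximum of $\Phi_F(Y)$ is $F(\ol Y)$, and $\Phi_{F^{-1}}(\Phi_F(Y))=Y$.

\subsection{Tail means}
For $x>0$ let $A_x(Y)$ be the mean of the upper $e^{-x}$-tail of $Y$:
\begin{equation}\label{eq:A}
A_x(Y)=\min_{k\in\R}\big\{k+e^x\,\EE(Y-k)^+\big\}.
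\end{equation}
Since $\mathbf e$ is memoryless, $A_x(\Gamma_b)$ equals $e^{bx}-1$ in the relative case and $bx$ in the absolute case. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:dual}\
\begin{enumerate}
\item If $Y$ is smaller than $Y'$ in the convex order, then $\rho(Y)\le\rho(Y')$. In particular, $\rho(Y)\ge-\EE Y$.
\item Let $b$ be as in Theorem \ref{thm:main}(2). There is a probability measure $\nu$ on $(0,\infty)$ with $\int e^x\nu(dx)<\infty$ such that
\[
\int A_x(Y)\,\nu(dx)\le\int A_x(\Gamma_b)\,\nu(dx)\qquad\text{whenever }\EE Y=0\text{ and }\rho(Y)\le a.
\]
\item For $\rho=\tvar_\alpha$, the depth is given by \eqref{eq:lel}, and $\nu$ may be taken to be the unit mass at $-\log(1-\alpha)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:stop}
Every $X\in\Adm_\tau$ is a $\QQ$-martingale. Let $t<T<\infty$ with $T-t\le\tau$. For a stopping time $S$ with values in $[t,T]$, let $A_x(S)$ be the value of $A_x$ at $\mathrm{Law}_\QQ(X_T\mid\FF_S)$. Then, a.s.,
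\begin{equation}\label{eq:tail}
\int A_x(S)\,\nu(dx)\le
\begin{cases}X_S\int e^{bx}\,\nu(dx)&\text{(relative)},\\ X_S+b\int x\,\nu(dx)&\text{(absolute)}.\end{cases}
\end{equation}
\end{lemma}

\subsection{The risk of a drawdown process}

\begin{lemma}\label{lem:order}
Let $0<b<b_{\max}$. Under some probability measure, let $X$ be a continuous local submartingale with drawdown at most $b$ on $[t,T]$, with $X_t>0$ in the relative case. Then, under that measure,
\[
\EE[(k-R_{t,T})^+\mid\FF_t]\le\EE(k-\Gamma_b)^+,\qquad k\in\R.
\]
If $X$ is a local martingale, the conditional law of $R_{t,T}$ is centered and is smaller than that of $\Gamma_b$ in the convex order.
\end{lemma}

\begin{proof}
In the relative case normalize $X_t=1$, and put $d(y)=by$ and $\Psi(y)=\EE\varphi(y(1+\Gamma_b))$. In the absolute case normalize $X_t=0$, and put $d(y)=b$ and $\Psi(y)=\EE\varphi(y+\Gamma_b)$. Here $\varphi$ is any put payoff. In both cases $\Psi$ is nonincreasing and $\Psi\ge\varphi$. Writing $\Psi$ as an integral and differentiating gives
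\[
\Psi'(y)=\frac{\Psi(y)-\varphi(y-d(y))}{d(y)}.
\]
Let $p=(\ol X-X)/d(\ol X)$, which lies in $[0,1]$. By convexity of $\varphi$,
\[
\Phi_\Psi(X)=(1-p)\,\Psi(\ol X)+p\,\varphi\big(\ol X-d(\ol X)\big)\ge\varphi(X).
\]
The process $\Phi_\Psi(X)$ is bounded. By \eqref{eq:AY} and $\Psi'\le0$ it is a supermartingale. So $\EE[\varphi(X_T)\mid\FF_t]\le\Psi(X_t)$, which is the first claim.

Letting $k\to\infty$ gives $\EE[R_{t,T}\mid\FF_t]\ge0$. If $X$ is a local martingale, the reverse inequality holds because the normalized process is bounded below. Equal means and ordered put prices give the convex order.
\end{proof}

\subsection{The passage-time estimate}
Fix $b$ and $\nu$ as in Lemma \ref{lem:dual}(2). Let $\pi$ be the probability measure proportional to $e^{bx}\nu(dx)$ in the relative case, and let $\pi=\nu$ in the absolute case. It has a finite second moment. Define
\begin{equation}\label{eq:kappa}
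\kappa=\frac{\int x^2\,\pi(dx)}{\int x\,\pi(dx)}.
\end{equation}
For LEL this equals $-\log(1-\alpha)$. Lorden's inequality \cite{Lor} states that a random walk from $0$ with step law $\pi$ first exceeds any given level $y\ge0$ by an amount whose mean is at most $\kappa$.

\begin{proposition}\label{pro:ladder}
Let $X\in\Adm_\tau$ and let $t,T$ be as in Lemma \ref{lem:stop}. Let $M$ be a bounded positive $\QQ$-martingale on $[t,T]$ with $M_t=1$. Then
\begin{align*}
\EE\big[X_T\,M_T\,\ol M_T^{\,-b}\ \big|\ \FF_t\big]&\le e^{b\kappa}X_t&&\text{(relative)},\\
\EE\big[M_T\,(X_T-b\log\ol M_T)\ \big|\ \FF_t\big]&\le X_t+b\kappa&&\text{(absolute)}.
\end{align*}
\end{proposition}

\begin{proof}
For $\ell\ge0$ let $S_\ell=\inf\{s\ge t:M_s\ge e^\ell\}\wedge T$. Since $M$ is continuous, $M_{S_\ell}=e^\ell$ on $\{S_\ell<T\}$. On that event, $Z=e^{-\ell}M_{S_{\ell+x}}$ lies in $[0,e^x]$ and has mean one given $\FF_{S_\ell}$. For every $k$ we have $ZX_T\le Zk+e^x(X_T-k)^+$. Therefore, on $\{S_\ell<T\}$,
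\begin{equation}\label{eq:step}
\EE[M_{S_{\ell+x}}X_{S_{\ell+x}}\mid\FF_{S_\ell}]=\EE[M_{S_{\ell+x}}X_T\mid\FF_{S_\ell}]\le M_{S_\ell}\,A_x(S_\ell).
\end{equation}
Put $V_\ell=e^{-b\ell}M_{S_\ell}X_{S_\ell}$ in the relative case, and $V_\ell=M_{S_\ell}(X_{S_\ell}-b\ell)$ in the absolute case. In both cases $V_0=X_t$. By \eqref{eq:tail}, \eqref{eq:step} and the choice of $\pi$,
\begin{equation}\label{eq:super}
\EE\Big[\int V_{\ell+x}\,\pi(dx)\ \Big|\ \FF_{S_\ell}\Big]\le V_\ell\qquad\text{on }\{S_\ell<T\}.
\end{equation}

On a product extension, let $0=\ell_0<\ell_1<\cdots$ be a random walk with step law $\pi$, independent of $\FF_T$. Let $J=\min\{j:S_{\ell_j}=T\}$, so that $\{J>j\}=\{S_{\ell_j}<T\}$. By \eqref{eq:super} and Fubini's theorem, $\EE[V_{\ell_{j\wedge J}}\mid\FF_t]$ is nonincreasing in $j$.

Any level above $\log\ol M_T$ has passage time $T$. Thus $J$ is finite, and
\[
\ell_J\le\log\ol M_T+O,
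\]
where $O$ is the overshoot of the walk over $\log\ol M_T$. By independence and Lorden's inequality, $\EE[O\mid\FF_T]\le\kappa$. In particular $\ell_J$ is integrable, so the variables $V_{\ell_{j\wedge J}}$ have a common integrable lower bound. Fatou's lemma gives $\EE[V_{\ell_J}\mid\FF_t]\le X_t$.

In the relative case, $V_{\ell_J}\ge X_TM_T\ol M_T^{\,-b}e^{-bO}$, and $\EE[e^{-bO}\mid\FF_T]\ge e^{-b\kappa}$ by Jensen's inequality. In the absolute case, $V_{\ell_J}\ge M_T(X_T-b\log\ol M_T-bO)$. Both claims follow.
\end{proof}

\subsection{Domination by a drawdown process}
Fix $t<T<\infty$ and $0<b<b_{\max}$. Let $\DD\subset L^1(\FF_T,\QQ)$ be the set of terminal values of martingales $D$ with drawdown at most $b$ on $[t,T]$, normalized by $D_t=1$ (relative) or $D_t=0$ (absolute). It is defined by linear inequalities between conditional expectations, so it is convex and closed. By Lemma \ref{lem:order} it is uniformly integrable. Hence $\DD$ is weakly compact.

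\begin{proposition}\label{pro:dom}
Let $\xi\in L^1(\FF_T,\QQ)$. Suppose that, for every bounded positive martingale $M$ with $M_t=1$,
\[
\EE[\xi M_T\ol M_T^{\,-b}\mid\FF_t]\le1\quad\text{(relative)},\qquad
\EE[M_T(\xi-b\log\ol M_T)\mid\FF_t]\le0\quad\text{(absolute)}.
\]
Then $\xi\le D_T$ for some $D_T\in\DD$.
\end{proposition}

\begin{proof}
The set $\DD-L^1_+$ is convex and closed. If it does not contain $\xi$, there is a bounded $Z\ge0$ with
\begin{equation}\label{eq:sep}
\EE[Z\xi]>\sup_{D_T\in\DD}\EE[ZD_T].
\end{equation}
All members of $\DD$ have the same mean, so we may add a small constant to $Z$ and assume that it is bounded away from zero. We shall find an element of $\DD$ that contradicts \eqref{eq:sep}.

We use a device from the proof of $H^1$--BMO duality \cite{DM}. Given a bounded martingale $L$ on $[t,T]$, let $\vartheta$ be the first time at which it attains its overall maximum. For $g\in L^1_+$, let $B^g$ be the dual optional projection of the increasing process $g\mathbf 1_{[\vartheta,T]}$. This is the adapted increasing process with $B^g_{t-}=0$ such that $\EE[gH_\vartheta]=\EE\int_{[t,T]}H\,dB^g$ for all bounded optional $H$. The map $\mathcal Pg=B^g_T$ is positive and linear, and
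\begin{equation}\label{eq:P}
\EE[\mathcal Pg\mid\FF_t]=\EE[g\mid\FF_t],\qquad
\EE[B^g_T-B^g_s\mid\FF_s]\le\EE[g\mid\FF_s],\qquad
\EE[L_T\,\mathcal Pg]=\EE[g\,\ol L_T].
\end{equation}

\emph{Relative case.} The map $Y\mapsto Z+b\sup_{s\in[t,T]}\EE[Y\mid\FF_s]$ is a contraction of $L^\infty_+$. Its fixed point is the terminal value of a bounded martingale $L$, bounded away from zero, with
\[
Z=L_T-b\,\ol L_T.
\]
Conditioning on $\FF_s$ shows that $L_s>b\ol L_s$. Let $M=\Phi_F(L/L_t)$ with $F(y)=y^{1/(1-b)}$. Explicitly,
\[
\ol M=(\ol L/L_t)^{1/(1-b)},\qquad M=\ol M\,\frac{L-b\ol L}{(1-b)\ol L}.
\]
So $M$ is a bounded positive martingale with $M_t=1$, and $Z=(1-b)L_t\,M_T\ol M_T^{\,-b}$. The hypothesis gives
\[
\EE[Z\xi]\le(1-b)\,\EE L_t.
\]

Now let $D_T=(1-b)\sum_{j\ge0}b^j\mathcal P^j1$ and $D_s=\EE[D_T\mid\FF_s]$. By \eqref{eq:P}, the series converges in $L^1$, $D_t=1$, and $D_T=1-b+b\,\mathcal PD_T$. Write $B=B^{D_T}$. The second relation in \eqref{eq:P} gives
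\[
(1-b)D_s\le1-b+bB_s\le D_s.
\]
The middle term increases in $s$, so $D_T\in\DD$. Finally,
\[
\EE[ZD_T]=\EE[L_TD_T]-b\,\EE[\ol L_TD_T]=\EE\big[L_T(D_T-b\,\mathcal PD_T)\big]=(1-b)\,\EE L_t.
\]
This contradicts \eqref{eq:sep}.

\emph{Absolute case.} Let $L_s=\EE[Z\mid\FF_s]$ and $M=L/L_t$. By \eqref{eq:AY} with $F(y)=y\log y-y$, the process $M\log\ol M-\ol M$ is a bounded martingale. The hypothesis therefore gives $\EE[Z\xi]\le b\,\EE[\ol L_T-L_t]$. Let $D_T=b(\mathcal P1-1)$. Then $D_t=0$ and $bB^1_s-b\le D_s\le bB^1_s$, so $D_T\in\DD$. By \eqref{eq:P}, $\EE[ZD_T]=b\,\EE[\ol L_T-L_t]$, which again contradicts \eqref{eq:sep}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor}]
Part (1) follows from Lemmas \ref{lem:order} and \ref{lem:dual}(1), since $\rho(\Gamma_\beta)\le a$. (If $\beta=0$, the process is constant.)

For (2), let $T-t\le\tau$ be finite. Put $\xi=e^{-b\kappa}X_T/X_t$ in the relative case, and $\xi=X_T-X_t-b\kappa$ in the absolute case. Proposition \ref{pro:ladder} verifies the hypothesis of Proposition \ref{pro:dom}, so $\xi\le D'_T$ for some $D'_T\in\DD$. Take $D=e^{b\kappa}X_tD'$, respectively $D=X_t+b\kappa+D'$. Both $X$ and $D$ are continuous martingales, so $X_T\le D_T$ implies $X\le D$ on $[t,T]$. This settles $\tau<\infty$.

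If $\tau=\infty$, let $D^{(i)}$ be the normalized martingale obtained for $T=t+i$. By weak compactness and a diagonal argument, there is a subsequence along which $D^{(i)}_{t+j}$ converges weakly in $L^1(\FF_{t+j},\QQ)$ for every $j$. The martingale property, the normalization, the drawdown inequalities and the domination all pass to weak limits. This gives $D$ on $[t,\infty)$.

Part (3) follows from Lemma \ref{lem:dual}(3) and \eqref{eq:kappa}.

For (4), put $T=\tau\wedge1$ and let $W^1$ be the $\QQ$-Brownian motion that drives the first stock. Let $Y=1+\int_0^\cdot(T-s)^{-1/2}dW^1_s$, stopped at $0$. It reaches $0$ before $T$, so $\log\ol Y_T$ is standard exponential under $\QQ$. For $0<b<1$ and $F(y)=y^b$, the process $X=X_0\Phi_F(Y)$ is a wealth process with drawdown at most $b$. It is constant after $T$, and $R_{0,T}$ has the law of $\Gamma_b$. If $b>\beta$, it is not in $\Adm_\tau$. If $b=\beta$, it is in $\Adm_\tau$ and $\EE X_T^{1/\beta}=\infty$. By Lemma \ref{lem:order}, every martingale with a smaller drawdown has a finite moment of that order, and so cannot dominate $X$.

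The corollary follows from (1) and (2), because $D$ is a wealth process when $n=m$.
\end{proof}

\subsection{Proving optimality}

\begin{proof}[Proof of Theorem \ref{thm:growth}]
Let $F(y)=y^\beta$ in the relative case and $F(y)=\beta\log y$ in the absolute case. Then $\hX=X_0\Phi_F(K)$, respectively $\hX=X_0+\Phi_F(K)$. By \eqref{eq:AY} and \eqref{eq:opt}, it is a wealth process with drawdown at most $\beta$. So $\hX\in\Adm_\infty$. Under \eqref{eq:erg} we have $t^{-1}\log\ol K_t\to\gamma$, and hence $G(\hX)=\beta\gamma$.

(1) Let $D'$ be the normalized majorant of $X$ on $[0,\infty)$, and put $Y=\Phi_{F^{-1}}(D')$. Then $Y_0=1$ and $D'=\Phi_F(Y)$. The drawdown bound on $D'$ says exactly that $Y\ge0$. Thus $Y/K$ is a nonnegative $\PP$-local martingale, and $\chi=\sup_tY_t/K_t$ satisfies $\PP[\chi\ge e^y]\le e^{-y}$.

Since $F$ is increasing and concave, $F(v)-F'(v)(v-u)$ is nondecreasing in both variables on $\{u\le v\}$. From $Y\le\chi K$ and $\ol Y\le\chi\ol K$ we obtain, pathwise,
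\[
D'\le\Phi_F(\chi K)=\begin{cases}\chi^\beta\,\Phi_F(K)&\text{(relative)},\\ \beta\log\chi+\Phi_F(K)&\text{(absolute)}.\end{cases}
\]
So $\log(X/\hX)$, respectively $X-\hX$, never exceeds $\beta(\kappa+\log\chi)$.

(2) Let $U=\log X$ in the relative case and $U=X$ in the absolute case. We claim that, for $0<s<1$,
\begin{equation}\label{eq:mom}
\EE\big[e^{s(U_{t+\tau}-U_t)/\beta}\mid\FF_t\big]\le c(s):=\frac{e^{s(\kappa-1)}}{1-s}.
\end{equation}
Apply Theorem \ref{thm:main}(2) on $[t,t+\tau]$, and then Lemma \ref{lem:order}. In the absolute case, use $\EE e^{s\Gamma_\beta/\beta}=e^{-s}/(1-s)$. In the relative case with $s\ge\beta$, use
\[
\EE(1+\Gamma_\beta)^{s/\beta}=\frac{(1-\beta)^{s/\beta}}{1-s}\le\frac{e^{-s}}{1-s}.
\]
In the relative case with $s<\beta$, the left side of \eqref{eq:mom} is at most $1\le c(s)$ by Jensen's inequality.

By \eqref{eq:mom} and Bayes' rule, $e^{sU_{j\tau}/\beta}c(s)^{-j}/K_{j\tau}$ is a nonnegative $\PP$-supermartingale in $j$. It is therefore a.s.\ bounded. So, a.s.\ for all rational $s\in(0,1)$,
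\[
G(X)\le\frac\beta\tau\Big(\kappa-1+\frac{\gamma\tau-\log(1-s)}s\Big).
\]
As $s\to1-e^{-h}$, the last fraction tends to $e^h=1+h+\gamma\tau$. This proves \eqref{eq:finite}.

Finally, $\hX$ attains the fraction $\beta$ in every market. In markets with constant $\lambda\to\infty$, the right side of \eqref{eq:finite} is $(\beta+o(1))\gamma$.
\end{proof}

\subsection{The real-world limits}

\begin{proof}[Proof of Theorem \ref{thm:real}]
(1) Such a process is a $\PP$-local submartingale. Lemma \ref{lem:order} and \eqref{eq:tvar} bound its TVaR by $\tvar_\alpha(\Gamma_\beta)=a$.

(2) The conditional density of $\QQ$ over a window is $K_t/K_{t+\tau}$. It is the stochastic exponential of a $\PP$-martingale with quadratic variation at most $\theta^2$. By time change and optional sampling, it is smaller in the convex order than the mean-one lognormal variable with log-variance $\theta^2$. Hence $\EE_\PP[(K_t/K_{t+\tau}-\eta)^+\mid\FF_t]\le\delta$. Write $H=X_{t+\tau}/X_t$ and $w=1-a$. Since $H>0$, for every $k\ge0$ we have
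\begin{equation}\label{eq:change}
\EE_\QQ[(k-H)^+\mid\FF_t]\le\eta\,\EE_\PP[(k-H)^+\mid\FF_t]+\delta k.
\end{equation}

Under the TVaR limit there is an $\FF_t$-measurable $k\ge w$ with $\EE_\PP[(k-H)^+\mid\FF_t]\le\alpha(k-w)$. By \eqref{eq:tvar} and \eqref{eq:change}, the LEL at level $\alpha'$ is at most
\[
1-k+\frac{\eta\alpha(k-w)+\delta k}{\alpha'}=1-\frac{\eta\alpha w}{\alpha'}=a+\frac{w\delta}{\alpha'}.
\]
Under the VaR limit take $k=w$ and $\eta=e^{\theta z-\theta^2/2}$, for which $\eta\alpha+\delta=\varepsilon$. The right side of \eqref{eq:change} is then at most $w\varepsilon$. So the LEL at level $\sqrt\varepsilon$ is at most $a+w\sqrt\varepsilon$.

(3) Here $\gamma\tau=\theta^2/2\to\infty$. Bernoulli's inequality and \eqref{eq:lel} give $\beta(\alpha,a)\ge a$. Applying (1) to $\hX$ shows that $f^*\ge a$.

If $z-\theta\to+\infty$, then $\varepsilon\to0$. The LEL limit that (2) derives from the VaR limit then has depth tending to $a$, and its $\kappa$ tends to $0$. So \eqref{eq:finite} gives $\limsup f^*\le a$ for both limits.

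If $z-\theta\to-\infty$, put $c=\theta-z-1$, which eventually lies in $(0,\theta)$. Let $X^c$ be the wealth process of $(c/\theta)\zeta_M$ with $X^c_0=1$. Under $\PP$, and given $\FF_t$, the variable $\log(X^c_{t+\tau}/X^c_t)$ is normal with mean $c\theta-c^2/2$ and variance $c^2$. The normal hazard rate at $x\ge0$ is at most $x+1$. So the mean of the lower $\alpha$-tail of $X^c_{t+\tau}/X^c_t$ is
\[
e^{c\theta}\,\frac{N(-z-c)}{N(-z)}\ge e^{c\theta-c(z+1)-c^2/2}=e^{c^2/2}.
\]
Define $b$ by $1-b=we^{-c^2/2}$, let $F(y)=y^b$, and put $X=X_0X^c\,\Phi_F(K/X^c)$. By \eqref{eq:AY}, applied with $X^c$ as num\'eraire, $X$ is a self-financing combination of $K$ and $X^c$. It satisfies
\[
X_{t+\tau}/X_t\ge(1-b)\,X^c_{t+\tau}/X^c_t,
\]
so it meets the TVaR limit and hence the VaR limit. By concavity of $F$, $X\ge X_0(X^c)^{1-b}K^b$. Since $G(X^c)\ge0$, we get $G(X)\ge b\gamma$, and $b\to1$. On the other hand $f^*\le1$, because $X/K$ is a.s.\ bounded for every wealth process $X$.
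\end{proof}

\appendix
\section{Some technical results}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
The argument is the one behind Kusuoka's representation \cite{Kus}. Let $Z$ be bounded, with decreasing rearrangement $q$. Write $q(u)=q(1-)+\omega((u,1))$ a.e., where $\omega$ is a finite measure on $(0,1)$. Let $\nu_Z$ be the image of $v\,\omega(dv)$ under $x=-\log v$. Then $\int e^x\nu_Z(dx)<\infty$, and $\nu_Z\ne0$ unless $Z$ is constant. The Hardy--Littlewood inequality and Fubini's theorem give
\begin{equation}\label{eq:HL}
\max\{\EE[ZY']:Y'\text{ has the law of }Y\}=q(1-)\,\EE Y+\int A_x(Y)\,\nu_Z(dx).
\end{equation}

(1) By the Fenchel--Moreau theorem and law invariance, $\rho$ is a supremum of functionals \eqref{eq:HL} minus constants. By \eqref{eq:A}, each of them is monotone for the convex order.

(2) There is a bounded $Z$ such that $\EE[Z\Gamma_b]>0$, and $\EE[ZY]\le\EE[Z\Gamma_b]$ whenever $\rho(Y)\le a$. If $\rho$ is regular, take a subgradient of $\rho$ at $\Gamma_\beta$, and use $\rho(\Gamma_\beta)=a>\rho(0)$. If $b>\beta$, strictly separate $\Gamma_b$ from the closed convex set $\{\rho\le a\}$, which contains $0$. Since $\Gamma_b$ is centered, $Z$ is not constant. For centered $Y$ with $\rho(Y)\le a$, law invariance and \eqref{eq:HL} give
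\[
\int A_x(Y)\,\nu_Z(dx)\le\EE[Z\Gamma_b]\le\int A_x(\Gamma_b)\,\nu_Z(dx).
\]
It remains to normalize $\nu_Z$.

(3) Let $e^{-x}=1-\alpha$. For centered $Y$ we have $(1-\alpha)A_x(Y)=\alpha\,\tvar_\alpha(Y)$. So $\tvar_\alpha(Y)\le a$ if and only if $A_x(Y)\le a\alpha/(1-\alpha)$. Taking $Y=\Gamma_b$ gives \eqref{eq:lel}, and the right side is then $A_x(\Gamma_\beta)$. In the relative case $\beta<1$ because $a<1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stop}]
For $s\in[t,T)$, put $T'=s+\tau$ if $\tau<\infty$, and $T'=T$ otherwise. Then $T'\ge T$. By Lemma \ref{lem:dual}(1), $\EE[R_{s,T'}\mid\FF_s]\ge-a$. Since $X$ is a supermartingale, this gives
\[
X_s\le\frac{\EE[X_T\mid\FF_s]}{1-a}\quad\text{(relative)},\qquad X_s\le\EE[X_T\mid\FF_s]+a\quad\text{(absolute)}.
\]
So the positive continuous local martingale $X$ is of class (D) on $[t,T]$. As the interval was arbitrary, $X$ is a martingale.

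The conditional law of $R_{s,T'}$ is therefore centered, and Lemma \ref{lem:dual}(2) applies to it. By Jensen's inequality and \eqref{eq:A}, replacing $T'$ by $T$ can only lower each $A_x$. This proves \eqref{eq:tail} for deterministic $S=s$.

For rational $k$ choose continuous versions of $C_s(k)=\EE[(X_T-k)^+\mid\FF_s]$. They are $1$-Lipschitz in $k$, so they extend to a jointly continuous field. By \eqref{eq:A} and $X_T\ge0$,
\[
A_x(s)=\min_{0\le k\le e^xX_s}\{k+e^xC_s(k)\},
\]
which is nonnegative and continuous in $s$. By Fatou's lemma, \eqref{eq:tail} extends from rational $s$ to all $s\in[t,T]$ simultaneously. Optional sampling gives $C_S(k)=\EE[(X_T-k)^+\mid\FF_S]$, so we may substitute $s=S$.
\end{proof}

\end{document}
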